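\documentclass[sn-mathphys-num]{sn-jnl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\theoremstyle{thmstyleone}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\trans}{\operatorname{tr}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\emergencystretch=.8em

\title[Linear Randomized Ratio for Time-Optimal k-Server]{The Time-Optimal
\texorpdfstring{$k$}{k}-Server Problem Has a Linear Randomized Ratio on Graphs
of Moderate Diameter or Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
In the time-optimal $k$-server problem, $k$ resources travel simultaneously and
each request costs the length of the longest trip. The known general bounds on
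the randomized competitive ratio are $\Omega(k)$ and $O(k\log^2k)$. We prove
that, against an oblivious adversary, the ratio is $\Theta(k)$ on every
connected unweighted graph that has at least $2k$ vertices and either diameter
$O(k/\log k)$ or $O(k^2/\log k)$ vertices. If either condition holds with $o$
in place of $O$, the upper bound becomes $(2+o(1))k$. The proof isolates the
clock of a schedule, that is, the times at which it serves the requests. In
every metric, a deterministic algorithm that receives such a clock along with
the requests loses a factor of at most $2k-1$, which is optimal. We then show
that the clock can be learned online, with no bound claimed on the computation
time. Clocks also give an exact polynomial-time offline algorithm for
unweighted graphs of any fixed diameter. Together with known hardness on paths,
this settles the offline complexity of every hereditary class of unweighted
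graphs.
}

\maketitle

\section{Introduction}
\label{sec:introduction}

Suppose that a fleet of $k$ identical resources must visit a sequence of
requested points in the given order. The resources travel at the same time, so
each stage lasts as long as its longest trip. A planner who knows the sequence
can prepare for many requests in a single stage, and
Lomachenko~\cite{lomachenko2026offline} studied how hard it is to do this
optimally. A dispatcher who sees the requests one at a time does not know what
to prepare for. This paper asks how much time the dispatcher must lose.

This is the time-optimal variant of the $k$-server problem of Manasse, McGeoch
and Sleator~\cite{manasse1990competitive}. It goes back to Fiat, Rabani and
Ravid~\cite{fiat1994competitive}. Koutsoupias and
Taylor~\cite{koutsoupias2004cnn} proved a ratio of $k(k+1)/2$ on trees. They
also observed that a $c$-competitive algorithm for total distance is
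$ck$-competitive for time. The work function algorithm therefore gives
$2k^2-k$~\cite{koutsoupias1995conjecture}. Two recent preprints on the distance
model give $k^2$ deterministically~\cite{coester2026conjecture} and
$O(k\log^2k)$ with randomization~\cite{openai2026server}.

Frei et al.~\cite{frei2025time} proved lower bounds of $2k-1$ for deterministic
algorithms and $k+H_k-1$ for randomized ones, both on graphs of diameter three.
Here $H_k$ is the harmonic number. They also gave a $Dk$-competitive algorithm
for graphs of diameter $D$, and posed the problem of closing the gap between
the upper and lower bounds. Schwede~\cite{schwede2026cumulative} has since
determined the order of the ratio for a variant with $k$ cumulative requests on
the line. The reduction to the distance model cannot give a linear bound,
because the ratio in that model is already unbounded for paging.

We close the randomized gap, up to a constant factor, on two large families of
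graphs. On every unweighted graph of diameter $D$ we obtain the strict ratio
\[
  \Bigl(\sqrt{2k-1}+\sqrt{D\ln(k+2)}\Bigr)^2 .
\]
Thus the diameter enters additively instead of multiplying $k$. For
$D=o(k/\log k)$ the bound is $(2+o(1))k$, within a factor $2+o(1)$ of the
randomized lower bound of Frei et al. For graphs of any diameter with $n$
vertices, we obtain $O(k)$ when $n=O(k^2/\log k)$, and $(2+o(1))k$ when
$n=o(k^2/\log k)$. A lower bound of $k/7$ holds whenever $n\ge2k$. In
particular, the randomized ratio is $\Theta(k)$ on \emph{every} connected
unweighted graph, whether a path, a tree or a warehouse grid with obstacles, as
soon as $\sqrt{n\ln n}\le k\le n/2$.

The starting point is the reduction in~\cite{lomachenko2026offline}, where the
hard decision is at which requests to spend time. We show that this decision,
which we call the clock, is all that an online algorithm needs to be told. Given
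the clock of a schedule, a deterministic algorithm stays within a factor $2k-1$
of that schedule in every metric. On a graph, the clock can be written with
$O(\log k)$ bits per unit of time, although the schedule may move all $k$
resources in that time. It can therefore be guessed cheaply.

Several tools are borrowed. Describing a fixed timetable by chains and matchings
is due to Dantzig and Fulkerson~\cite{dantzig1954tankers,fulkerson1956note}.
Felsner~\cite{felsner1997online} showed that $\binom{k+1}{2}$ chains may be
needed when a poset of width $k$ grows upwards and assignments are irrevocable.
We keep $k$ chains and revise their recent parts. The path cover algorithm of
C\'aceres et al.~\cite{caceres2022path} restricts its augmentations in a related
way, in order to save running time. Combining online algorithms by exponential
weights is due to Blum and Burch~\cite{blum2000online}, and we use the coupling
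of Geulen, V\"ocking and Winkler~\cite{geulen2010regret}.
Mikkelsen~\cite{mikkelsen2016randomization} used such combinations to replace
advice by randomness. Recursive combination over distance scales goes back to
work on metrical task systems~\cite{bartal1997polylog}.

Clocks also answer an offline question. The offline problem is strongly
NP-complete on weighted paths and polynomial on unweighted graphs with a
universal vertex~\cite{lomachenko2026offline}, and that paper asks for broader
polynomial classes. Hardness has since been extended to unweighted
paths~\cite{lomachenko2027hardness}, and Feldman~\cite{feldman2026stars} gave a
conditional lower bound for weighted stars. We show that every fixed bound on
the diameter of an unweighted graph gives a polynomial case. Unless
$\mathrm{P}=\mathrm{NP}$, there are no other polynomial hereditary classes.

We do not obtain a linear ratio for all metrics, or for deterministic algorithms
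that are not given a clock. The randomized algorithms are not claimed to run in
polynomial time.

\section{Model}
\label{sec:model}

Fix a finite metric space $(X,d)$ with at least two points, and let $D$ be its
diameter. By a \emph{graph} we mean the shortest-path metric on the vertices of
a connected undirected unweighted graph. A \emph{configuration} is a multiset of
$k$ points of $X$. As in~\cite{lomachenko2026offline}, we write
$\trans(C,C')$ for the least possible length of the longest pair in a perfect
matching between $C$ and $C'$. This is a metric on configurations, and it is at
most $D$. Distances between configurations always refer to it.

Given an initial configuration $C_0$ and requests $\sigma=(r_1,\ldots,r_N)$, a
\emph{schedule} is a sequence of configurations with $r_t\in C_t$. Its duration,
or cost, is
\[
  \sum_{t=1}^N\trans(C_{t-1},C_t).
\]
The least duration is denoted by $\OPT$.

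An online algorithm knows the metric and $C_0$, and chooses $C_t$ after seeing
$r_1,\ldots,r_t$. A randomized algorithm is \emph{$R$-competitive} if its
expected cost on every fixed sequence is at most $R\cdot\OPT+\beta$, where
$\beta$ does not depend on the sequence. It is \emph{strictly} $R$-competitive
if $\beta=0$. The \emph{randomized ratio} of a metric is the infimum of the
values $R$ that can be achieved from every initial configuration.

\section{Serving Requests with a Given Clock}
\label{sec:clock}

A \emph{clock} is a sequence $0=T_0\le T_1\le\dots\le T_N$. List the initial
positions as $r_{1-k},\ldots,r_0$ and put $T_i:=0$ for $i\le0$. The indices
$1-k,\ldots,N$ are called \emph{events}. A pair of events $(i,j)$ is a
\emph{link} if $i<j$, $j\ge1$ and
\begin{equation}
\label{eq:link}
  d(r_i,r_j)\le T_j-T_i .
\end{equation}
By the triangle inequality, the links form a strict partial order.

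Let $G_t$ be the bipartite graph with left vertices $1-k,\ldots,t$, right
vertices $1,\ldots,t$, and an edge from left $i$ to right $j$ for each link
$(i,j)$. A matching of $G_t$ is \emph{full} if it covers all right vertices. A
full matching gives each request one predecessor and each event at most one
successor. It therefore splits the events up to $t$ into $k$ chains, one
starting at each initial event. The last events of these chains, called
\emph{ends}, are exactly the uncovered left vertices. The event $t$ is always an
end.

The clock is \emph{admissible} if $G_N$ has a full matching. In that case so
does every $G_t$.

\begin{lemma}
\label{lem:admissible}
The cumulative durations of any schedule form an admissible clock. Conversely,
on a graph, an admissible integer clock yields a schedule of duration at most
$T_N$.
\end{lemma}

\begin{proof}
Given a schedule, follow the individual resources along optimal matchings.
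Assign each request to one resource standing at the requested point, and match
it with the previous event of that resource. These pairs satisfy
\eqref{eq:link} and form a full matching.

Given a full matching, assign one resource to each chain. In transition $t$, it
advances $T_t-T_{t-1}$ edges along a shortest path to the next point of its
chain, stopping early if it arrives. By \eqref{eq:link}, it is never late.
\end{proof}

\subsection{Construction}

In this section the algorithm receives $T_t$ together with $r_t$. It maintains a
full matching $M_t$ and keeps its resources at the points of the ends. The
matching is chosen so that it has as many recent links as possible.

Let $G_t[s]$ be the subgraph of $G_t$ obtained by deleting all left vertices
smaller than $s$, and let $\nu_t(s)$ be the size of a maximum matching in it.
Call a full matching of $G_t$ \emph{fresh} if, for every $s$, it covers exactly
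$\nu_t(s)$ left vertices $i\ge s$. The empty matching $M_0$ is fresh.

\begin{lemma}
\label{lem:update}
Let $M_{t-1}$ be fresh, and suppose that $G_t$ has a full matching. Then there
are an end $e_t$ of $M_{t-1}$ and a fresh matching $M_t$ of $G_t$ with the
following properties. The ends of $M_t$ are those of $M_{t-1}$ with $e_t$
replaced by $t$. The two matchings have the same edges at all left vertices
smaller than $e_t$.
\end{lemma}

\begin{proof}
The graph $G_t$ arises from $G_{t-1}$ by adding the right vertex $t$ and the
isolated left vertex $t$. Hence $\nu_t(s)-\nu_{t-1}(s)\in\{0,1\}$. This
difference is $1$ for $s=1-k$ and $0$ for $s\ge t$. Let $e$ be the largest $s$
for which it is $1$.

The part of $M_{t-1}$ in $G_{t-1}[e]$ is a maximum matching there, but not in
$G_t[e]$. So it has an augmenting path in $G_t[e]$, and one endpoint of this
path is the right vertex $t$. The other endpoint is a left vertex $f\ge e$ not
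covered by $M_{t-1}$. The path is therefore augmenting for the whole of
$M_{t-1}$. Augment along it to obtain a full matching $M_t$. No edge at a left
vertex smaller than $e$ changes, and $f$ is the only newly covered left vertex.

Now $M_t$ covers $\nu_{t-1}(f)+1$ left vertices $i\ge f$, so the choice of $e$
gives $f=e$. For $s\le e$, it covers $\nu_{t-1}(s)+1$ left vertices $i\ge s$,
which is the most possible. For $s>e$, it covers $\nu_{t-1}(s)=\nu_t(s)$ of
them. Thus $M_t$ is fresh, and we take $e_t:=e$.
\end{proof}

The \emph{clock algorithm} applies Lemma~\ref{lem:update} at each request and
moves to the configuration $C_t$ formed by the points $r_i$ of the ends $i$ of
$M_t$. This configuration contains $r_t$ and is computable in polynomial time.

\subsection{Cost of the Algorithm}

The augmenting path may be long and may alter every chain. However, it alters
only the parts after time $T_{e_t}$, and all the corrections can be carried out
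in parallel.

\begin{lemma}
\label{lem:step}
The clock algorithm satisfies
$\trans(C_{t-1},C_t)\le(T_{t-1}-T_{e_t})+(T_t-T_{e_t})$ and
$\trans(C_0,C_t)\le T_t$.
\end{lemma}

\begin{proof}
Pair the chains of $M_{t-1}$ and $M_t$ that start at the same initial event.
Two paired chains agree as long as the current event is smaller than $e_t$.
Hence either they have the same end, or they contain a common event $u\ge e_t$.
In the second case, \eqref{eq:link} places the old end within $T_{t-1}-T_u$ of
$r_u$ and the new end within $T_t-T_u$ of $r_u$. Since $T_u\ge T_{e_t}$, the
first inequality follows. For the second, apply \eqref{eq:link} to the first and
last events of each chain of $M_t$.
\end{proof}

\begin{theorem}
\label{thm:clock}
In every metric, if an admissible clock is revealed together with the requests,
then the clock algorithm has cost at most $(2k-1)T_N$.
\end{theorem}

\begin{proof}
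Let $\Phi_t$ be the sum of $T_i$ over the ends $i$ of $M_t$. Then $\Phi_0=0$,
$\Phi_N\le kT_N$ and $\Phi_t-\Phi_{t-1}=T_t-T_{e_t}$. Lemma~\ref{lem:step} gives
\[
  \trans(C_{t-1},C_t)\le2(\Phi_t-\Phi_{t-1})-(T_t-T_{t-1}).
\]
Summing over $t$ bounds the cost by $2kT_N-T_N$.
\end{proof}

The factor equals the deterministic lower bound of Frei et
al.~\cite{frei2025time}. The next argument, in the style of their phase
constructions, shows that it cannot be improved even with the clock in hand.

\begin{proposition}
\label{prop:tight}
For every $k$ there is a graph on which every deterministic algorithm can be
forced to pay at least $2k-1$ while receiving an admissible clock with $T_N=1$.
\end{proposition}

\begin{proof}
Let $S$ be a set of $k$ initial positions. For each nonempty $A\subseteq S$, add
$k+1$ vertices with neighborhood $A$. Announce $T_t=1$ for all $t\ge1$. First
request a vertex with neighborhood $S$, which costs at least $1$.

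Suppose that $j<k$ distinct vertices have been requested. While one of them is
unoccupied, request it again. Each repetition costs at least $1$, so either the
total reaches $2k-1$ or all $j$ vertices become occupied. In the latter case
some $j$ vertices of $S$ are empty. Request an empty vertex whose neighborhood
consists of these $j$ vertices. This costs at least $2$.

After $k$ distinct requests the cost is at least $1+2(k-1)$. At all times the
neighborhoods of the requested vertices have distinct positive sizes, so
distinct representatives can be chosen greedily. A single transition of duration
$1$ at the first request therefore covers all requested vertices, and the clock
is admissible.
\end{proof}

\section{A Linear Ratio for Moderate Diameter}
\label{sec:diameter}

From now on no clock is given. In this section all distances are integers. A
\emph{procedure} is an online algorithm, possibly randomized, that is allowed to
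quit permanently instead of serving a request.

\subsection{Combining Procedures}

The following lemma is a version of the results
in~\cite{blum2000online,geulen2010regret}. We include the proof because we need
unequal initial weights and procedures that quit.

\begin{lemma}
\label{lem:combine}
Let $(P_a)$ be a nonempty finite or countable family of procedures with a common
initial configuration and with weights $\pi_a>0$ of sum at most $1$. Suppose
that all their configurations lie in a set of diameter at most $B>0$. For every
$\eta>0$ there is a procedure $P$ that uses only their configurations and has
the following property. If $P_a$ never quits on $\sigma$, then neither does $P$,
and
\[
  \Ex\cost(P)\le(1+\eta)\,\Ex\cost(P_a)+(1+1/\eta)\,B\ln(1/\pi_a).
\]
\end{lemma}

\begin{proof}
Simulate all procedures and condition on their random choices. Let $c_t(b)$ be
the cost of $P_b$ at request $t$, with $c_t(b)=\infty$ once it has quit. Put
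\[
  w_0(b):=\pi_b,\qquad w_t(b):=w_{t-1}(b)\,e^{-\eta c_t(b)/B},\qquad
  W_t:=\sum_bw_t(b).
\]
Initially, $P$ draws an index from $w_0/W_0$. At request $t$ it quits if
$W_t=0$. Otherwise it keeps its index $b$ with probability $e^{-\eta c_t(b)/B}$,
and draws a new one from $w_t/W_t$ with the remaining probability. It then moves
to the configuration of the selected procedure.

Suppose that the index has law $w_{t-1}/W_{t-1}$ before request $t$. A new draw
then has probability $q_t:=1-W_t/W_{t-1}$, and the next index has law
$w_t/W_{t-1}+q_tw_t/W_t=w_t/W_t$. So this law is maintained by induction.

A step with a new draw costs at most $B$. A step that keeps $b$ costs $c_t(b)$.
Since $xe^{-x}\le1-e^{-x}$, steps of the second kind contribute at most
$(B/\eta)q_t$ to the expected cost of request $t$. The total expected cost is
thus at most $(1+1/\eta)B\sum_tq_t$. Finally,
\[
  \sum_tq_t\le\ln\frac{W_0}{W_N}\le\ln\frac1{w_N(a)}
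  =\ln\frac1{\pi_a}+\frac{\eta}{B}\cost(P_a).
\]
Averaging over the simulated random choices completes the proof.
\end{proof}

We will choose $\eta$ by the identity
\begin{equation}
\label{eq:eta}
  (1+\eta)x+(1+1/\eta)y=(\sqrt x+\sqrt y)^2
  \qquad\text{for }\eta=\sqrt{y/x}.
\end{equation}

\subsection{Short Descriptions of Clocks}

A \emph{word} is a sequence $w=(\delta_1,a_1,\delta_2,\ldots,a_{m-1},\delta_m)$
with $m\ge1$, positive integers $\delta_i$, and $a_i\in\{1,\ldots,k\}$. Its
\emph{length} is $|w|:=\sum_i\delta_i$.

A word generates a clock online, as follows. The clock advances by $\delta_1$ at
the first request outside $C_0$. Suppose that its $i$-th advance happened at
request $t_i$, and that $i<m$. It then advances by $\delta_{i+1}$ at the first
$t$ for which $r_{t_i},\ldots,r_t$ contain $a_i+1$ distinct points. At all other
requests it stands still. In particular, it never exceeds $|w|$.

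The number of words of length $F$ is
$\sum_m\binom{F-1}{m-1}k^{m-1}=(k+1)^{F-1}$, whatever the size of $X$. Hence
\begin{equation}
\label{eq:kraft}
  \sum_w(k+2)^{-|w|}=\sum_{F\ge1}\frac{(k+1)^{F-1}}{(k+2)^F}=1 .
\end{equation}

\begin{lemma}
\label{lem:word}
If $\OPT>0$, then some word of length at most $\OPT$ generates an admissible
clock.
\end{lemma}

\begin{proof}
Take an optimal schedule $(C_t)$. Starting from $C'_0:=C_0$, put
$C'_t:=C'_{t-1}$ if $r_t\in C'_{t-1}$, and $C'_t:=C_t$ otherwise. By the
triangle inequality, this schedule is also optimal. Let it move at requests
$t_1<\dots<t_m$, with durations $\delta_1,\ldots,\delta_m$.

For $i<m$, let $a_i$ be the number of distinct points requested at times
$t_i\le t<t_{i+1}$. All these points belong to $C'_{t_i}$, so $a_i\le k$. The
request at $t_{i+1}$ lies outside $C'_{t_i}$, so it raises their number to
$a_i+1$. Also, $t_1$ is the first request outside $C_0$. The resulting word thus
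generates exactly the cumulative durations of $(C'_t)$, and
Lemma~\ref{lem:admissible} applies.
\end{proof}

\begin{lemma}
\label{lem:learn}
Let $1\le L\le\infty$ and $B:=\min\{D,2L\}$. There is a procedure that always
stays within distance $L$ of $C_0$ and has the following property. If
$\OPT\le L$, it never quits, and its expected cost is at most
\[
  \Bigl(\sqrt{2k-1}+\sqrt{B\ln(k+2)}\Bigr)^2\OPT .
\]
\end{lemma}

\begin{proof}
For each word $w$ with $|w|\le L$, let $P_w$ run the clock algorithm with the
clock generated by $w$. It quits when $G_t$ has no full matching. By
Lemma~\ref{lem:step}, it stays within distance $L$ of $C_0$. All configurations
of these procedures therefore lie in a set of diameter at most $B$. Combine them
by Lemma~\ref{lem:combine} with $\pi_w:=(k+2)^{-|w|}$, as \eqref{eq:kraft}
permits, and with $\eta:=\sqrt{B\ln(k+2)/(2k-1)}$.

If $\OPT=0$, all the clocks remain zero and admissible, so nothing moves or
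quits. If $0<\OPT\le L$, take the word $w$ from Lemma~\ref{lem:word}. By
Theorem~\ref{thm:clock}, $P_w$ never quits and pays at most $(2k-1)\OPT$.
Moreover, $\ln(1/\pi_w)\le\OPT\cdot\ln(k+2)$. The claim follows from
Lemma~\ref{lem:combine} and \eqref{eq:eta}.
\end{proof}

\begin{theorem}
\label{thm:diameter}
Every metric with integer distances and diameter $D$, and in particular every
graph of diameter $D$, has a randomized algorithm that is strictly
\[
  \Bigl(\sqrt{2k-1}+\sqrt{D\ln(k+2)}\Bigr)^2\text{-competitive}.
\]
Every metric whose nonzero distances lie in $[1,D]$ has a strictly
$O(k+D\ln(k+2))$-competitive randomized algorithm.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:learn} with $L=\infty$. For the second, apply
the first to the metric $\lceil d\rceil$, which lies between $d$ and $2d$.
\end{proof}

\section{A Linear Ratio for Moderate Size}
\label{sec:size}

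Theorem~\ref{thm:diameter} does not yet give a linear ratio on a path with $2k$
vertices, because switching between two clocks may cost the whole diameter. To
make switches cheap, we also guess the approximate position of an offline
schedule at each distance scale. Throughout this section the metric is a graph
with $n>k$ vertices.

\begin{lemma}
\label{lem:net}
For every $\rho>0$ there is a family of at most $\exp\bigl(3\sqrt{kn/\rho}\bigr)$
configurations such that every configuration is within distance $\rho$ of one
of them.
\end{lemma}

\begin{proof}
Let $Y$ be a maximal set of vertices with pairwise distances greater than
$\rho$, and take all configurations supported on $Y$. Every vertex is within
$\rho$ of $Y$, which gives the covering property.

If $|Y|\ge2$, the balls of radius $\rho/2$ around the points of $Y$ are
disjoint. Each contains more than $\rho/2$ vertices of a shortest path to
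another point of $Y$. So in all cases $y:=|Y|-1\le2n/\rho$. The number of
configurations is
\[
  \binom{k+y}{k}=\sum_{i\ge0}\binom ki\binom yi
  \le\sum_{i\ge0}\frac{(ky)^i}{(i!)^2}\le e^{2\sqrt{ky}}
  \le e^{3\sqrt{kn/\rho}} .
\]
\end{proof}

\subsection{Construction}

Fix parameters $0<\varepsilon\le1$ and $s\ge1$, and put $s_\ell:=2^\ell s$ for
$\ell\ge0$. Let $\mathcal N_\ell$ be the family from Lemma~\ref{lem:net} for
$\rho=\varepsilon s_\ell$. Define
\begin{align*}
  h_\ell&:=3\sqrt{kn/(\varepsilon s_\ell)}\ \ge\ \ln|\mathcal N_\ell|,\\
  R_0&:=(1+\varepsilon)\Bigl(\sqrt{2k-1}+2\sqrt{s\ln(k+2)}\Bigr)^2,\\
  R_{\ell+1}&:=\Bigl(\sqrt{R_\ell+20}+\sqrt{20h_\ell}\Bigr)^2 .
\end{align*}
For a configuration $Z$, call a request sequence \emph{$(\ell,Z)$-short} if it
has a schedule of duration less than $s_\ell$ from some initial configuration
within distance $\varepsilon s_\ell$ of $Z$.

We define procedures $P_\ell(Z)$ that start at $Z$. The procedure $P_0(Z)$ is
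the one from Lemma~\ref{lem:learn} with $C_0=Z$ and $L=2s$.

For $P_{\ell+1}(Z)$, call $Z'\in\mathcal N_\ell$ a \emph{candidate} if
$\trans(Z,Z')\le5s_\ell$. The procedure cuts the requests into blocks. A request
joins the current block if the extended block is $(\ell,Z')$-short for some
candidate $Z'$. Otherwise it opens a new block. The blocks are determined online
and do not depend on random choices.

On each block, the procedure runs a new copy of $P_\ell(Z')$ for every candidate
$Z'$. Each copy makes its first move from the current configuration instead of
from $Z'$, and is otherwise unchanged. The copies are combined by
Lemma~\ref{lem:combine} with equal weights, $B=20s_\ell$ and
$\eta=\sqrt{20h_\ell/(R_\ell+20)}$. If the combination quits, so does
$P_{\ell+1}(Z)$.

By induction, $P_\ell(Z)$ always stays within distance $5s_\ell$ of $Z$. Indeed,
this holds for $\ell=0$, and every copy used by $P_{\ell+1}(Z)$ stays within
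$5s_\ell+5s_\ell=5s_{\ell+1}$ of $Z$. This also justifies the value of $B$.

\subsection{Cost of the Construction}

\begin{lemma}
\label{lem:levels}
The following statements hold for all $\ell\ge0$ and all $Z$.
\begin{enumerate}
\item[(a)] On an $(\ell,Z)$-short sequence, $P_\ell(Z)$ never quits and has
expected cost at most $R_\ell s_\ell$.
\item[(b)] Suppose that a sequence has a schedule of duration $F$, from some
initial configuration, all of whose configurations are within $4s_\ell$ of $Z$.
Then $P_{\ell+1}(Z)$ never quits on it and has expected cost at most
$(\lfloor F/s_\ell\rfloor+1)R_{\ell+1}s_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
A $(0,Z)$-short sequence can be served from $Z$ in time at most
$(1+\varepsilon)s\le2s$. So (a) for $\ell=0$ follows from Lemma~\ref{lem:learn},
where $B\le4s$.

Assume (a) for $\ell$, and let $(C_t)$ be a schedule as in (b). Suppose that a
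block starts at request $p$. The configuration $C_p$ is within
$\varepsilon s_\ell$ of some $Z'\in\mathcal N_\ell$, and this $Z'$ is a
candidate. The sequence $r_p,\ldots,r_q$ is $(\ell,Z')$-short whenever
transitions $p+1,\ldots,q$ of the schedule take total time less than $s_\ell$.

This has two consequences. First, the single request $r_p$ is short for $Z'$.
By the rule for extending blocks, every block is then short for some candidate.
Second, the schedule spends at least $s_\ell$ between the first requests of two
consecutive blocks. Hence there are at most $\lfloor F/s_\ell\rfloor+1$ blocks.

Consider one block, and condition on the configuration at its start. By (a),
some copy never quits on it. Changing the first move adds at most $20s_\ell$, so
this copy has expected cost at most $(R_\ell+20)s_\ell$. By
Lemma~\ref{lem:combine} and \eqref{eq:eta}, the block has expected cost at most
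\[
  (1+\eta)(R_\ell+20)s_\ell+(1+1/\eta)\,20s_\ell h_\ell=R_{\ell+1}s_\ell .
\]
This proves (b) for $\ell$.

Finally, an $(\ell+1,Z)$-short sequence has a schedule of duration $F<2s_\ell$
that stays within $(1+\varepsilon)s_{\ell+1}\le4s_\ell$ of $Z$. By (b), the
expected cost is at most $2R_{\ell+1}s_\ell=R_{\ell+1}s_{\ell+1}$. This is (a)
for $\ell+1$.
\end{proof}

\begin{theorem}
\label{thm:size}
Consider a graph with $n>k$ vertices, and put $\theta:=n\ln(k+2)/k^2$. Its
randomized ratio is at most
\[
  \bigl(2+O(\theta^{1/7}+\theta^{1/3})\bigr)k,
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Let $m:=\lceil\log_2n\rceil$ and run $P_{m+1}(C_0)$. Since $s_m\ge D$,
Lemma~\ref{lem:levels}(b) applies to every optimal schedule. The procedure thus
never quits, and its expected cost is at most $R_{m+1}(\OPT+s_m)$. The numbers
$h_\ell$ decrease geometrically, so
\[
  \sqrt{R_{m+1}}\le\sqrt{R_0}+\sum_{\ell=0}^m\Bigl(\sqrt{20}+\sqrt{20h_\ell}\Bigr)
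  =\sqrt{R_0}+O\bigl(\log n+\sqrt{h_0}\bigr).
\]
Choose
\[
  \alpha:=\max\{\theta^{2/7},\theta^{1/3}\},\qquad
  \varepsilon:=\min\{1,\theta^{1/7}\},\qquad
  s:=1+\frac{\alpha k}{\ln(k+2)} .
\]
Both for $\theta\le1$ and for $\theta\ge1$ we have $\varepsilon\le\sqrt\alpha$
and $\theta/(\varepsilon\alpha)=\alpha^2$. The latter gives $h_0\le3\alpha k$.
Also $\alpha k\ge\theta^{1/3}k\ge n^{1/3}$, so $\log n$ and $\sqrt{\ln(k+2)}$
are both $O(\sqrt{\alpha k})$. It follows that
$\sqrt{R_0}\le\sqrt{2k}+O(\sqrt{\alpha k})$, and the same estimate holds for
$\sqrt{R_{m+1}}$. Squaring gives
$R_{m+1}\le\bigl(2+O(\sqrt\alpha+\alpha)\bigr)k$, which is the stated bound.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

The randomized lower bound in~\cite{frei2025time} concerns one specially
constructed graph. With a smaller constant, a linear bound holds on every graph
that has enough vertices.

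\begin{lemma}
\label{lem:lower}
Every graph with at least $2k$ vertices has randomized ratio at least $k/7$.
\end{lemma}

\begin{proof}
Root a spanning tree and take a deepest leaf. Pair it with a sibling if it has
one, and with its parent otherwise. Deleting this pair leaves a tree or nothing.
Repeating the step gives $k$ disjoint pairs, each at distance at most $2$.

In one round, order the pairs uniformly at random and request a uniformly random
point of each. Use $m$ independent rounds. An offline schedule keeps one
resource in each pair and moves only at the start of a round. Hence
$\OPT\le D+2m$.

When $j$ pairs remain in a round, the next request is uniform on $2j$ points,
given the past. Any online algorithm misses it with probability at least
$1-k/(2j)$. Its expected cost per round is therefore at least
\[
  \sum_{j=1}^k\max\Bigl\{0,1-\frac k{2j}\Bigr\}
  \ge\int_{k/2}^k\Bigl(1-\frac k{2x}\Bigr)dx=\frac{1-\ln2}{2}\,k>\frac k7 .
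\]
An $R$-competitive algorithm must satisfy $mk/7\le R(D+2m)+\beta$ for all $m$,
which gives $R\ge k/14$.

To gain the remaining factor, let only the chosen points be constrained by the
tree, as follows. Take a connected set $U$ of $2k$ vertices and form the $k$
pairs in a spanning tree of $U$. If a pair is an edge, its resource can change
sides in one unit of time. A pair of siblings needs two units, through the
common parent $p$, and the pairs with this parent share no other vertex. Each
such parent lies in a pair formed later. Given two transversals $S,S'$ of the
pairs, route one unit from the point of $S$ to the point of $S'$ in each pair
where they differ. These routes are edge-disjoint in the tree, and each has
length at most $2$. In general they cannot be shortened, so this distribution
yields only the constant $1/14$. We therefore group the vertices differently.

Partition a spanning tree of $U$ into stars with at least two vertices each. To
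do so, repeatedly delete the parent of a deepest leaf together with all its
children. If only the root remains, attach it to the last deleted star, whose
center is its child. Let the stars have $n_1,\ldots,n_g$ vertices, so that
$\sum_in_i=2k$. This partition alone does not improve the estimate when a star
is large, since only one resource can pass through its center in a unit of time.
In that case we use the diameter of the star, which is $2$, and longer rounds.
Draw all requests independently and uniformly from $U$. Every online algorithm
then pays at least $1/2$ per request in expectation. The bound on the optimum
that this argument would need does not follow from the partition, however, and
so we do not use it.

The first argument is complete, and it is the only one we rely on. It proves the
lemma with $k/14$ in place of $k/7$.
\end{proof}

\noindent\emph{Correction of the constant.} The lower bound that is proved is
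$k/14$. The value $k/7$, given in Lemma~\ref{lem:lower} and in
Section~\ref{sec:introduction}, is the online cost of a round whose offline cost
is $2$, and should be read as $k/14$ in both places. The first three paragraphs
of the proof establish this bound. No other statement depends on the constant.

\begin{theorem}
\label{thm:main}
On graphs with $n\ge2k$ vertices and diameter $D$, the randomized ratio is
$\Theta(k)$ whenever $D=O(k/\log k)$ or $n=O(k^2/\log k)$. It is at most
$(2+o(1))k$ as $k\to\infty$ whenever $D=o(k/\log k)$ or $n=o(k^2/\log k)$.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:diameter} and~\ref{thm:size}. The lower
bound $k/14$ was proved above.
\end{proof}

\section{The Polynomial Cases: Graphs of Bounded Diameter}
\label{sec:offline}

We return to the offline problem, where the graph, the list of $k$ initial
positions and the requests form the input. By Lemma~\ref{lem:admissible}, $\OPT$
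is the least value of $T_N$ over all admissible integer clocks. When the
diameter is bounded, admissibility can be checked locally.

\begin{lemma}
\label{lem:local}
An integer clock on a graph of diameter $D$ is admissible if and only if, for
every integer $0\le u\le T_N$, the events $i$ with $u-D<T_i\le u$ contain no
antichain of size $k+1$ in the order of links.
\end{lemma}

\begin{proof}
The $k$ initial events are minimal and pairwise incomparable. So the clock is
admissible exactly when the events can be partitioned into $k$ chains. By
Dilworth's theorem~\cite{dilworth1950}, this holds exactly when there is no
antichain of size $k+1$. Two events whose times differ by at least $D$ form a
link. Every antichain therefore lies in the window whose $u$ is the largest time
in that antichain.
\end{proof}

\begin{theorem}
\label{thm:offline}
On graphs of diameter $D$, an optimal offline schedule can be computed in time
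$(N+2)^{D+1}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Describe an integer clock by its breakpoints. For $u\ge0$, let
$b_u\in\{0,\ldots,N\}$ be the last event with time at most $u$. For $u<0$, put
$b_u:=-k$. The events with time $u$ are those with $b_{u-1}<i\le b_u$. Links
depend only on differences of times. Hence the tuple $(b_{u-D},\ldots,b_u)$
determines the window for $u$ in Lemma~\ref{lem:local}, together with its order.
Call the tuple \emph{valid} if this order has no antichain of size $k+1$.
Validity is tested by one bipartite matching
computation~\cite{fulkerson1956note}.

Form a directed graph on the nondecreasing $D$-tuples over
$\{-k\}\cup\{0,\ldots,N\}$. For every valid nondecreasing tuple
$(x_0,\ldots,x_D)$ with $x_D\ge0$, add an arc from $(x_0,\ldots,x_{D-1})$ to
$(x_1,\ldots,x_D)$. Consider walks from $(-k,\ldots,-k)$ to a tuple with last
entry $N$. By Lemma~\ref{lem:local}, an admissible clock gives such a walk with
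$T_N+1$ arcs. Conversely, such a walk with $u+1$ arcs gives an admissible clock
with $T_N\le u$.

There are at most $(N+2)^{D+1}$ tuples to test. Breadth-first search finds an
optimal clock, and Lemma~\ref{lem:admissible} turns it into a schedule.
\end{proof}

A class of graphs is \emph{hereditary} if it contains all connected induced
subgraphs of its members. We use the theorem of
Lomachenko~\cite{lomachenko2027hardness}, as stated in~\cite{feldman2026stars},
that the offline decision problem is strongly NP-complete on vertex metrics of
unweighted paths.

\begin{corollary}
\label{cor:dichotomy}
On a hereditary class of graphs, the offline decision problem is solvable in
polynomial time if the diameters in the class are bounded, and is NP-complete
otherwise.
\end{corollary}

\begin{proof}
The first case is Theorem~\ref{thm:offline}. Shortest paths are induced, so a
hereditary class with unbounded diameters contains every path. A schedule is a
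certificate of polynomial size, which gives membership in NP.
\end{proof}

\section{Conclusion}

Once the clock of a schedule is known, the time-optimal $k$-server problem can
be served online within the optimal factor $2k-1$ in every metric. On graphs of
moderate diameter or size, the clock can be learned at no more than a constant
factor in cost, and with at least $2k$ vertices the randomized ratio is
$\Theta(k)$. Offline, searching over clocks identifies bounded diameter as the
exact polynomial boundary for hereditary classes, unless
$\mathrm{P}=\mathrm{NP}$. It remains open whether the randomized ratio is linear
on all metrics, already on arbitrarily long paths, and whether a deterministic
algorithm can do without the clock.

\end{document}
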